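# Valid Reflection Centers for Discrete Patchwork Rejection: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the criterion of Stadlober and Zechner [7] for valid reflection centers of a unimodal discrete distribution. Their test function is, up to a positive factor, a $2\times 2$ determinant of increments of the histogram, and one comparison settles both sides of the mode. We then show that, for a class containing the Poisson, binomial and hypergeometric distributions, the determinant has the required sign whenever the histogram is concave at the center. This replaces the separate polynomial calculations of [7]. The optimal centers of the three families follow under the restrictions used there: the mode parameter $\nu$ exceeds $2+\sqrt2$, and the finite families are reduced by symmetry to $p\le\frac12$.

Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: Random number generation

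General Terms: Algorithms, Theory

Additional Key Words and Phrases: Patchwork rejection, reflection centers, Pearson difference equation

## 1 Introduction

A rejection method with a flat hat function is efficient only if the area under the target nearly fills a rectangle. Patchwork methods bring this about by moving pieces of that area. The idea goes back to the gamma generator of Minh [5]; see also Kemp [4]. It was developed for beta distributions in [9] and for discrete distributions in [7] and [8]. Recent generators for some of the same families rely on acceptance–complement methods instead [1], [3].

In the discrete case the top of the histogram is reflected at two centers, one on each side of the mode. The reflected pieces must stay over the support and must not overlap the histogram. The main theorem of Stadlober and Zechner [7, Theorem 1] gives a sufficient condition for the left center, and their Theorem 2 does the same for the right one. Most of their work goes into checking this condition for binomial and hypergeometric distributions [7, Lemmas 1 and 2]. The latter case takes several pages of polynomial estimates, with one subcase referred to [8] and the right center only sketched. We know of no later simplification.

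In this paper all four results are proved from the definitions. From [7] we keep the plan of comparing the increments on the two sides of a center one pair at a time. Writing the test function as a determinant shortens that comparison. The larger saving comes from a single estimate which checks the condition for all three families and both centers, without expanding the test function. It uses a difference equation of Pearson type, a classical description of these families (see [2], [6]).

Section 2 contains the criterion (Theorem 1), the estimate (Theorem 2) and their application (Lemma 1). Section 3 compares the proofs with the original ones.

## 2 Valid Reflection Centers

### 2.1 Unimodal distributions

Let $f(j)>0$ for the integers $0\le j\le n$, where $n=\infty$ is allowed. Assume that $f$ is nondecreasing up to a mode $m$ and nonincreasing from there on. To an integer center $k$ we attach a direction $\varepsilon$ and a width $h$:

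$$
(\varepsilon,h)=\begin{cases}(+1,\ m-1-k), & k\le m-1\quad\text{(left center } k_2),\\ (-1,\ k-m), & k\ge m\qquad\ \ \text{(right center } k_4).\end{cases}
$$

As in [7], the center $k$ is called *valid* if $0\le k-\varepsilon h\le n$ and

$$
f(k+i)+f(k-i)\le 2f(k),\qquad 1\le i\le h. \tag{1}
$$

Put $r(j)=f(j)/f(j-1)$ and $r_-(j)=r(j)-1$. The two test functions of [7] are

$$
N(j)=r(j+1)\,r(j)-2r(j)+1=\frac{f(j+1)-2f(j)+f(j-1)}{f(j-1)} \tag{2}
$$

and

$$
S(i,k)=r_-(k+i+1)\,r_-(k-i+1)\,r(k+i)\,r(k-i)-r_-(k+i)\,r_-(k-i).
$$

With $d(j)=f(j)-f(j-1)$ we have $r_-(j)=d(j)/f(j-1)$ and $r_-(j+1)\,r(j)=d(j+1)/f(j-1)$. Hence

$$
f(k+i-1)\,f(k-i-1)\,S(i,k)=d(k+i+1)\,d(k-i+1)-d(k+i)\,d(k-i). \tag{3}
$$

**Theorem 1.** (Valid reflection centers [7, Theorems 1 and 2])
*The center $k$ is valid if*

*(a) $0\le k-\varepsilon h\le n$,*

*(b) $N(k+\varepsilon i)\le0$ for $0\le i<h$,*

*(c) $\varepsilon S(i,k)\le 0$ for $1\le i<h$.*

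The choices $\varepsilon=+1$ and $\varepsilon=-1$ give Theorems 1 and 2 of [7], respectively. Their parts 1 and 2 are the cases $h=0$ and $h=1$. Their part 3 introduces the set of candidates, namely the centers with $h\ge2$ that satisfy (b), under the assumption that the center with $h=2$ is one of them. Their part 4 is the case $h\ge 2$.

**Proof.** For $h=0$ there is nothing to show. Otherwise consider the increments from $k$ towards the mode and away from it,

$$
a_i=f(k+\varepsilon i)-f(k+\varepsilon(i-1)),\qquad b_i=f(k-\varepsilon(i-1))-f(k-\varepsilon i),\qquad 1\le i\le h.
$$

They are nonnegative by unimodality. By (2) and (3), conditions (b) and (c) read

$$
b_1\ge a_1\ge a_2\ge\dots\ge a_h,\qquad\quad a_{i+1}b_i\le a_ib_{i+1}\quad(1\le i<h).
$$

If $a_i\le b_i$ but $a_{i+1}>b_{i+1}$, then $b_i\ge a_i\ge a_{i+1}>0$, and so $a_{i+1}b_i>b_{i+1}b_i\ge a_ib_{i+1}$, a contradiction. Therefore $a_i\le b_i$ for all $i$. Adding the first $i$ of these inequalities gives (1). □

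### 2.2 Distributions of Pearson type

Assume now that $m=\lfloor\nu\rfloor$ for a real number $\nu$, and that

$$
r(j)=\frac{u(j)}{v(j)},\qquad u(j)-v(j)=\nu-j,\qquad 1\le j\le n. \tag{4}
$$

**Theorem 2.** (Redundancy of condition (c))
*Let the sequences $u$ and $v$ in (4) be positive, convex and log-concave, with $u$ nonincreasing and $v$ nondecreasing. Then every center $k$ which satisfies (a) and $N(k)\le0$ also satisfies (c).*

**Proof.** Fix $1\le i<h$. For integers $|l|\le i$ define

$$
(c,\ P_l,\ Q_l)=\begin{cases}\big(\nu-k-1,\ \ v(k+1+l),\ \ u(k+l)\big), & \varepsilon=+1,\\[2pt] \big(k-\nu,\ \ u(k-l),\ \ v(k+1-l)\big), & \varepsilon=-1.\end{cases}
$$

By (a), all arguments lie between $1$ and $n$. From $m\le\nu<m+1$ we get $c>i\ge1$. Since $r_-(j)=(\nu-j)/v(j)$ and $r_-(j)/r(j)=(\nu-j)/u(j)$, on either side of the mode we have

$$
\frac{N(k)}{r(k)}=\frac{c}{P_0}-\frac{c+1}{Q_0},\qquad
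\frac{\varepsilon S(i,k)}{r(k+i)\,r(k-i)}=\frac{c^2-i^2}{P_iP_{-i}}-\frac{(c+1)^2-i^2}{Q_iQ_{-i}}. \tag{5}
$$

Monotonicity and (4) give $Q_0\ge Q_1=P_0+c$. Thus $N(k)\le0$ implies $c(P_0+c)\le cQ_0\le(c+1)P_0$, so that

$$
P_0\ge c^2>i.
$$

The nonnegative numbers $v(j+1)-v(j)$ and $u(j)-u(j+1)$ add up to $1$ by (4). Hence $\theta=P_1-P_0$ lies in $[0,1]$, and convexity gives $P_{\pm i}\ge P_0\pm\theta i>0$. Together with the log-concavity of $Q$ this yields

$$
P_iP_{-i}\ge P_0^2-i^2\ge P_0^2\left(1-\frac{i^2}{c^4}\right)>0,\qquad Q_iQ_{-i}\le Q_0^2. \tag{6}
$$

Moreover, $0<c^4-i^2\le c^4-1$ shows that

$$
\frac{1-i^2/c^2}{1-i^2/c^4}=1-\frac{i^2(c^2-1)}{c^4-i^2}\le1-\frac{i^2}{c^2+1}\le1-\frac{i^2}{(c+1)^2}. \tag{7}
$$

Combining (6), (7) and $c/P_0\le(c+1)/Q_0$ we obtain

$$
\frac{c^2-i^2}{P_iP_{-i}}\le\frac{c^2}{P_0^2}\cdot\frac{1-i^2/c^2}{1-i^2/c^4}\le\frac{(c+1)^2-i^2}{Q_0^2}\le\frac{(c+1)^2-i^2}{Q_iQ_{-i}}.
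$$

By (5) this is (c). □

### Applications

We consider three families:

- the Poisson distribution, $f(j)=e^{-\nu}\nu^j/j!$, with $\nu>0$ and $n=\infty$;
- the binomial distribution, $f(j)=\binom nj p^j(1-p)^{n-j}$, with $0<p\le\frac12$;
- the hypergeometric distribution, $f(j)=\binom Mj\binom{L-M}{n-j}\big/\binom Ln$, with $1\le n\le M\le L/2$. Here we put $p=(M+1)/(L+2)\le\frac12$.

The restrictions on $p$, $n$ and $M$ are the usual reductions by symmetry. In both finite cases let $\nu=(n+1)p$. Then (4) holds with the functions below, and it shows that $m=\lfloor\nu\rfloor$ is a mode. The last column defines a constant $t$.

| | $u(x)$ | $v(x)$ | $t$ |
|---|---|---|---|
| Poisson | $\nu$ | $x$ | $1$ |
| binomial | $p(n+1-x)$ | $(1-p)x$ | $1-p$ |
| hypergeometric | $\dfrac{(M+1-x)(n+1-x)}{L+2}$ | $\dfrac{x(L-M-n+x)}{L+2}$ | $(1-p)\Big(1-\dfrac{n+2}{L+3}\Big)$ |

On $1\le x\le n$, each $u$ is a positive constant times at most two positive decreasing linear factors. Each $v$ has the same form with increasing factors. Such products are monotone, convex and log-concave, so Theorem 2 applies.

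It remains to find where $N(k)\le0$. Let $\beta\ge0$ be the coefficient of $x^2$ in $v$. In each row $v(\nu)=u(\nu)=(1+\beta)\,t\nu$; for the last row use $M+1-\nu=p(L+1-n)$ and $n+1-\nu=(1-p)(n+1)$. Put $\delta=\nu-k$. As $v$ has degree at most two,

$$
v(\nu)=(1-\delta)\,v(k)+\delta\,v(k+1)+\beta\,\delta(\delta-1).
$$

With $u(k)=v(k)+\delta$ it follows for $1\le k<n$ that

$$
v(k)\,v(k+1)\,N(k)=(\delta-1)\,u(k)-\delta\,v(k+1)=(1+\beta)\big(\delta(\delta-1)-t\nu\big). \tag{8}
$$

The right-hand side is nonpositive exactly for $x_2\le k\le x_4$, where

$$
x_2=\nu-\tfrac12-\sqrt{t\nu+\tfrac14}\ <\ m\ \le\ x_4=\nu-\tfrac12+\sqrt{t\nu+\tfrac14}.
$$

**Lemma 1.** (The three families above, $\nu>2+\sqrt2$; see [7, Lemmas 1 and 2])

*(i) The valid left centers are exactly $k_2^{min},\dots,m-1$, where*

$$
k_2^{min}=\min\big(\lceil x_2\rceil,\ m-1\big)\ge \tfrac m2 .
$$

*In the Poisson and binomial cases $k_2^{min}=\lceil x_2\rceil$.*

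*(ii) The valid right centers are exactly $m,\dots,k_4^{max}$, where*

$$
k_4^{max}=\lfloor x_4\rfloor\le\tfrac{m+n-1}{2}.
$$

**Proof.** By (1) with $i=1$, a valid center with $h\ge1$ has $N(k)\le0$, so by (8) it is among those listed. Conversely, the two displayed bounds imply (a) for every listed center. Then (b) follows from (8), condition (c) follows from Theorem 2, and Theorem 1 gives validity. Only the bounds and the last sentence of (i) remain to be shown.

*Left bound.* Let $k=\lceil x_2\rceil$. From $\delta(\delta-1)\le t\nu\le\nu=k+\delta$ we get $(\delta-1)^2\le k+1$, hence

$$
2+\sqrt2<\nu\le k+1+\sqrt{k+1}.
$$

This forces $k\ge2$. Then $\sqrt{k+1}<k$, so $m\le\nu<2k+1$ and $k\ge m/2$. Also $m-1\ge m/2$, because $m\ge3$.

In the Poisson and binomial cases $t\ge\frac12$. At $k=m-1$ we have $1\le\delta<2$ and $\delta\le\nu-2$. Thus $\delta(\delta-1)<\delta\le\min(2,\nu-2)\le\nu/2\le t\nu$, which gives $\lceil x_2\rceil\le m-1$.

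*Right bound.* We may take $n$ finite. Let $k=\lfloor x_4\rfloor$ and $y=k-\nu>-1$, and suppose that $2k\ge m+n$. Since $m>\nu-1$,

$$
y(y+1)\le t\nu\le(1-p)\nu=p(n+1-\nu)\le\tfrac12(2k-m+1-\nu)<y+1.
$$

So $y<1$, whence $k\le m+1$ and $n\le 2k-m\le m+2$. But then $n+1-\nu\le3$, whereas $p\le\frac12$ gives $n+1-\nu\ge\nu>3$. Therefore $2k\le m+n-1$. □

### Remarks

(i) The restriction $\nu>2+\sqrt2$ is used only in Lemma 1. The bounds there give $2k_2+1-m\ge1$ and $2k_4-m\le n-1$, so the two tails required by the sampling procedure PRD of [7] are present.

(ii) The appearance of a quadratic in (8) is classical. It corresponds to the case of degree two in the Rodrigues formula for discrete orthogonal polynomials [2]. The expressions for $x_2$ and $x_4$ are those of [7].

## 3 Comparison of the Proofs

In [7] the criterion is proved by two inductions, one for each side of the mode. Each solves the induction hypothesis for a single probability and substitutes the result into the next inequality, which requires $r(j)\ne1$. With identity (3) the induction step is the same on both sides and involves no division. Flat stretches of the histogram therefore need no special treatment.

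For the applications, [7] clears the denominators of $S(i,k)$ and expands the result as a quartic in $i$. In the hypergeometric case its coefficients have degree up to three in $k$ and depend on three parameters. Their signs are then examined separately for each family and each side, with a further distinction according to the sign of the leading coefficient. Here all of this is replaced by the bound $P_0\ge c^2$ and the inequalities (6) and (7). A particular family enters the check of (c) only through the monotonicity, convexity and log-concavity of $u$ and $v$, which are visible from their linear factors.

## References

[1] DEVROYE, L. 2026. The acceptance-complement method revisited. arXiv:2607.21275.

[2] GARCÍA, A. G., MARCELLÁN, F. AND SALTO, L. 1995. A distributional study of discrete classical orthogonal polynomials. *J. Comput. Appl. Math. 57*, 147–162.

[3] GREAVES, D. 2026. Extended one-liners for the gamma, Poisson, and binomial distributions. arXiv:2609.11539.

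[4] KEMP, A. W. 1990. Patchwork rejection algorithms. *J. Comput. Appl. Math. 31*, 1, 127–131.

[5] MINH, D. L. 1988. Generating gamma variates. *ACM Trans. Math. Softw. 14*, 3, 261–266.

[6] ORD, J. K. 1967. On a system of discrete distributions. *Biometrika 54*, 649–656.

[7] STADLOBER, E. AND ZECHNER, H. 1999. The patchwork rejection technique for sampling from unimodal distributions. *ACM Trans. Model. Comput. Simul. 9*, 1, 59–80. Statement numbers refer to the version of 19 October 1998.

[8] ZECHNER, H. 1997. Efficient sampling from continuous and discrete unimodal distributions. Doctoral dissertation, Technical University Graz, Austria. Cited after [7].

[9] ZECHNER, H. AND STADLOBER, E. 1993. Generating beta variates via patchwork rejection. *Computing 50*, 1–18.
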